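\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\def\ep{\hbox{ }\hfill$\Box$}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Edet}{Edet}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Short Proof of the Trace Formula for the\\
Characteristic Polynomial of a Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Huang, Ling and Qi expressed the characteristic polynomial of a
complex tensor of order at least two through its higher order traces.
Their proof quotes an identity of Morozov and Shakirov for the
logarithm of the resultant. We give a short proof of the theorem, that
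identity included. One factorization over roots of unity reduces it to
the matrix identity $\log\Det=\Tr\log$. The reduction needs only that
the resultant is multiplicative and equals the determinant on linear
forms. It uses no Poisson formula, no count of common roots and no
contour integrals. The product formula for the E-determinant of a block
triangular tensor follows in a few lines.

\medskip
\noindent{\bf Key words:}\hspace{2mm} Tensor, resultant, trace,
characteristic polynomial, roots of unity
\end{abstract}

\section{Introduction}

The spectral theory of tensors begun by Qi \cite{q05} and Lim
\cite{lim} is governed by a resultant. Let ${\cal T}=(t_{i_1\ldots
i_m})$ be a complex tensor of order $m\geq2$ and dimension $n\geq1$.
Write ${\cal T}\mathbf{x}^{m-1}$ for the vector of forms
\begin{equation}\label{forms}
g_i(\mathbf{x}):=\sum_{i_2,\ldots,i_m=1}^n t_{ii_2\ldots i_m}
x_{i_2}\cdots x_{i_m},\qquad i=1,\ldots,n.
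\end{equation}
The identity tensor ${\cal E}$ is the diagonal tensor whose forms are
$x_1^{m-1},\ldots,x_n^{m-1}$. We use the terminology of Hu, Huang, Ling
and Qi \cite{hhlq}.

\begin{Definition}
Put $\Edet({\cal T}):=\Res(g_1,\ldots,g_n)$ and
$\psi(\lambda):=\Edet(\lambda{\cal E}-{\cal T})$. These are the {\em
E-determinant} and the {\em characteristic polynomial} of ${\cal T}$.
An {\em eigenvalue} of ${\cal T}$ is a number $\lambda$ such that
$(\lambda{\cal E}-{\cal T})\mathbf{x}^{m-1}=\mathbf{0}$ for some
$\mathbf{x}\neq\mathbf{0}$.
\end{Definition}

Our subject is the theorem of \cite[Section 8]{hhlq}, which writes every
coefficient of $\psi$ as a Schur polynomial in the higher order traces
$\Tr_j({\cal T})$. The paper \cite{hhlq} has several theorems. We treat
this one as the main one, because the explicit formulae there are
derived from it and, as shown below, it also implies the product formula
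for block tensors.

The difficulty lies in a formula for $\log\Edet({\cal E}-{\cal T})$ due
to Morozov and Shakirov \cite{ms1}. It is quoted without proof in
\cite{hhlq}, and also by Cooper and Dutle \cite{cd}, who observed that it
yields the coefficients of $\psi$. The method of Morozov and Shakirov
starts from the Poisson formula, which writes the resultant as a product
over the common roots of $n-1$ of the forms. In \cite[Appendices A and
B]{ms2} they turn the resulting sums over roots into $(n-1)$-fold contour
integrals, and evaluate these by residues.

We replace the Poisson formula by a weaker fact, the multiplicativity of
the resultant, and apply it to
\[
x_i^{qr}-z^qf^q=\prod_{\zeta^q=1}\left(x_i^r-\zeta zf\right).
\]
This gives one identity between the coefficients of $\log\Res$, which we
use twice. The first use shows that the term of degree $k_i$ in $g_i$
depends {\em linearly} on $g_i^{k_i}$, so it suffices to treat powers of
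linear forms. The second use removes these powers and leaves a matrix.
No common roots are introduced, there is no genericity assumption or
induction on $n$, and all series are formal.

The factorization is the classical root-powering device of Dandelin and
Graeffe, and testing a linear identity on powers of linear forms is
classical polarization. The series for $\log\Res$ and the differential
operators are those of \cite{ms1}, and the linear dependence on
$g_i^{k_i}$ is visible in the final formula (5) of \cite{ms2}. Our
contribution is to obtain this linearity first, from multiplicativity
alone. We have not found this argument in the literature.

The block formula of \cite[Section 5]{hhlq} is a case of Jouanolou's
Laplace formula \cite[\S5.10]{j}. Its block diagonal case is \cite[Lemma
3.2]{cd}, and Shao and You \cite[Theorem 3.1]{sy} gave a brief proof of
the triangular case by the Nullstellensatz. For that formula taken alone,
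their proof is shorter than the route through traces. Our claim of a
simpler proof concerns the trace formula.

Section 2 recalls the resultant and proves the two facts that we need.
The new argument is Section 3. The characteristic polynomial is treated
in Section 4 and block tensors in Section 5. Section 6 closes with some
comments.

Throughout, $\mathbb{T}(\mathbb{C}^n,m)$ is the space of complex tensors
of order $m$ and dimension $n$, and $E$ is the identity matrix. A {\em
form} is a homogeneous polynomial in $\mathbf{x}=(x_1,\ldots,x_n)$ of a
specified degree, possibly the zero polynomial. For vectors
$\mathbf{k},\mathbf{q}$ of nonnegative integers, we put
$|\mathbf{k}|:=\sum_ik_i$, $\mathbf{qk}:=(q_1k_1,\ldots,q_nk_n)$ and
$\mathbf{z}^{\mathbf{k}}:=\prod_iz_i^{k_i}$. The coefficient of
$\mathbf{z}^{\mathbf{k}}$ in a series $F$ is $[\mathbf{z}^{\mathbf{k}}]F$.

\section{Basic Properties of the Resultant}

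For forms $f_1,\ldots,f_n$ of positive degrees $r_1,\ldots,r_n$, the
resultant $\Res(f_1,\ldots,f_n)$ is a polynomial in their coefficients
with the following properties; see \cite[Chapter 3, Theorems 2.3 and
3.1]{clo}.
\begin{itemize}
\item[(R1)] It vanishes exactly when the $f_i$ have a common zero in
$\mathbb{C}^n\setminus\{\mathbf{0}\}$.
\item[(R2)] $\Res(x_1^{r_1},\ldots,x_n^{r_n})=1$.
\item[(R3)] It is irreducible over $\mathbb{C}$.
\item[(R4)] It is homogeneous of degree $\prod_{j\neq i}r_j$ in the
coefficients of $f_i$.
\end{itemize}

The next proposition is textbook material \cite{clo,j}. We include the
usual proof, so that the whole argument starts from (R1)--(R4).

\begin{Proposition}\label{basic}
\begin{itemize}
\item[(i)] The resultant of $n$ linear forms is the determinant of their
coefficient matrix.
\item[(ii)] The resultant is multiplicative in each argument: for forms
$h,h'$ of positive degrees,
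\[
\Res(\ldots,hh',\ldots)=\Res(\ldots,h,\ldots)\Res(\ldots,h',\ldots).
\]
\end{itemize}
\end{Proposition}

\noindent{\bf Proof.} (i) By (R1), (R3) and the Nullstellensatz, $\Res$
divides $\Det$. Both have degree $n$ and take the value $1$ at $E$.

(ii) Regard the three resultants, in order, as polynomials $F,P,P'$ in
all the coefficients. By (R1), $F=0$ implies $PP'=0$. So $F$ divides a
power of $PP'$, and (R3) gives $F=cP^a(P')^b$ with $c$ constant. If
$h,h'$ stand in the $i$-th place, take $h=ux_i^{\deg h}$,
$h'=vx_i^{\deg h'}$ and $f_j=x_j^{r_j}$ for $j\neq i$. By (R2) and (R4),
$(uv)^D=cu^{aD}v^{bD}$ with $D=\prod_{j\neq i}r_j$. Hence $a=b=c=1$. \ep

\section{A Trace Formula for the Resultant}

Let $f_1,\ldots,f_n$ be forms of positive degrees $r_1,\ldots,r_n$. By
(R2), we may define $L_{\mathbf{k}}$ by the identity of formal power
series
\begin{equation}\label{defL}
\log\Res\left(x_1^{r_1}-z_1f_1,\ldots,x_n^{r_n}-z_nf_n\right)
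=\sum_{\mathbf{k}}L_{\mathbf{k}}(f_1,\ldots,f_n)\,\mathbf{z}^{\mathbf{k}}.
\end{equation}
On the left, $z_i$ and the coefficients of $f_i$ occur only through their
products. So $L_{\mathbf{k}}$ is a polynomial in the coefficients of the
forms, homogeneous of degree $k_i$ in those of $f_i$. In particular, it
is linear in $f_i$ when $k_i=1$, and independent of $f_i$ when $k_i=0$.

\begin{Lemma}\label{roots}
For all positive integers $q_1,\ldots,q_n$ and every $\mathbf{k}$,
\[
L_{\mathbf{k}}(f_1^{q_1},\ldots,f_n^{q_n})
=q_1\cdots q_n\,L_{\mathbf{qk}}(f_1,\ldots,f_n).
\]
\end{Lemma}

\noindent{\bf Proof.} Factor each $x_i^{q_ir_i}-z_i^{q_i}f_i^{q_i}$ over
the $q_i$-th roots of unity. Proposition \ref{basic} (ii) gives
\[
\Res\left((x_i^{q_ir_i}-z_i^{q_i}f_i^{q_i})_{i=1}^n\right)
=\prod_{\zeta_1^{q_1}=\cdots=\zeta_n^{q_n}=1}
\Res\left((x_i^{r_i}-\zeta_iz_if_i)_{i=1}^n\right).
\]
Take logarithms and compare the coefficients of
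$\mathbf{z}^{\mathbf{qk}}$. The left side gives
$L_{\mathbf{k}}(f_1^{q_1},\ldots,f_n^{q_n})$. Each of the $q_1\cdots q_n$
factors on the right gives $L_{\mathbf{qk}}(f_1,\ldots,f_n)$, because
$\zeta_i^{q_ik_i}=1$. \ep

\medskip
Let $A=(a_{ij})$ be an $n\times n$ matrix of indeterminates. To a form
$g_i$ standing in the $i$-th place, attach the operator
\[
\hat g_i:=g_i\left(\frac{\partial}{\partial a_{i1}},\ldots,
\frac{\partial}{\partial a_{in}}\right).
\]
We can now prove the identity of Morozov and Shakirov.

\begin{Proposition}\label{logres}
Let $g_1,\ldots,g_n$ be forms of positive degrees $r_1,\ldots,r_n$. Let
$\mathbf{k}\neq\mathbf{0}$ and $w:=\sum_ir_ik_i$. Then
\begin{equation}\label{key}
L_{\mathbf{k}}(g_1,\ldots,g_n)=-\frac{r_1\cdots r_n}{w}
\left[\prod_{i=1}^n\frac{(\hat g_i)^{k_i}}{(r_ik_i)!}\right]\Tr(A^w).
\end{equation}
\end{Proposition}

The operator has order $w$ and $\Tr(A^w)$ has degree $w$, so the right
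side does not depend on $A$.

\medskip
\noindent{\bf Proof.} {\em Reduction to powers of linear forms.} Each
side of (\ref{key}) is the value of a multilinear function at the forms
$g_i^{k_i}$ with $k_i>0$. For the right side this is clear, since $(\hat
g_i)^{k_i}$ is the operator attached to $g_i^{k_i}$. For the left side,
put $q_i:=\max\{k_i,1\}$ and $e_i:=\min\{k_i,1\}$. Then
$\mathbf{k}=\mathbf{qe}$, so Lemma \ref{roots} gives
\[
L_{\mathbf{k}}(g_1,\ldots,g_n)
=\frac{1}{q_1\cdots q_n}L_{\mathbf{e}}(g_1^{q_1},\ldots,g_n^{q_n}).
\]
Here $L_{\mathbf{e}}$ is linear in the arguments with $k_i>0$ and
independent of the others.

The $p$-th powers of linear forms span the forms of degree $p$. Indeed,
a linear functional that kills $(\sum_jb_jx_j)^p$ for all $b_j$ kills
every monomial of degree $p$, by the multinomial theorem. Hence the two
multilinear functions coincide once they agree at all tuples of powers
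$\ell_i^{r_ik_i}$ of linear forms. It is therefore enough to prove
(\ref{key}) when
\[
g_i=\ell_i^{r_i},\qquad \ell_i=\sum_{j=1}^nb_{ij}x_j,\qquad i=1,\ldots,n.
\]

{\em Powers of linear forms.} Put $B:=(b_{ij})$ and
$Z:=\mathrm{Diag}(z_1,\ldots,z_n)$. We use Lemma \ref{roots} with
$\mathbf{q}=\mathbf{r}$, then Proposition \ref{basic} (i), and then the
matrix identity $\log\Det(E-M)=-\sum_{j\geq1}\Tr(M^j)/j$:
\begin{align*}
L_{\mathbf{k}}(\ell_1^{r_1},\ldots,\ell_n^{r_n})
&=r_1\cdots r_n\,L_{\mathbf{rk}}(\ell_1,\ldots,\ell_n)\\
&=r_1\cdots r_n\,[\mathbf{z}^{\mathbf{rk}}]\log\Det(E-ZB)\\
&=-\frac{r_1\cdots r_n}{w}\,[\mathbf{z}^{\mathbf{rk}}]\Tr\left((ZB)^w\right).
\end{align*}
Under the substitution $A=ZB$, the derivative $\partial/\partial z_i$
corresponds to $\sum_jb_{ij}\,\partial/\partial a_{ij}$, whose $r_i$-th
power is $\hat g_i$. By Taylor's formula in $\mathbf{z}$, the last line
is thus the right side of (\ref{key}). \ep

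\section{The Characteristic Polynomial}

Let ${\cal T}\in\mathbb{T}(\mathbb{C}^n,m)$ have the forms (\ref{forms}).
As in \cite{cd,hhlq}, its {\em $j$-th trace}, for $j\geq1$, is
\begin{equation}\label{trace}
\Tr_j({\cal T}):=(m-1)^{n-1}\sum_{|\mathbf{k}|=j}
\left[\prod_{i=1}^n\frac{(\hat g_i)^{k_i}}{((m-1)k_i)!}\right]
\Tr\left(A^{(m-1)j}\right).
\end{equation}
The Schur polynomials $p_k$ are given by
\[
\exp\Big(\sum_{j\geq1}y_jz^j\Big)=1+\sum_{k\geq1}p_k(y_1,\ldots,y_k)z^k.
\]

\begin{Theorem}\label{main}
Let $m\geq2$, $n\geq1$, ${\cal T}\in\mathbb{T}(\mathbb{C}^n,m)$ and
$N:=n(m-1)^{n-1}$. Then, as formal power series in $z$,
\begin{equation}\label{exp}
\Edet({\cal E}-z{\cal T})
=\exp\Big(-\sum_{j\geq1}\frac{\Tr_j({\cal T})}{j}z^j\Big).
\end{equation}
Moreover,
\begin{align*}
\psi(\lambda)&=\lambda^N+\sum_{k=1}^N\lambda^{N-k}\,
p_k\left(-\frac{\Tr_1({\cal T})}{1},\ldots,-\frac{\Tr_k({\cal T})}{k}\right)\\
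&=\prod_i(\lambda-\lambda_i)^{m_i},
\end{align*}
where the $\lambda_i$ are the distinct eigenvalues of ${\cal T}$ and the
$m_i$ are their algebraic multiplicities, that is, their multiplicities
as roots of $\psi$.
\end{Theorem}

\noindent{\bf Proof.} Apply Proposition \ref{logres} with all $r_i=m-1$.
When $|\mathbf{k}|=j$, the factor $r_1\cdots r_n/w$ equals
$(m-1)^{n-1}/j$. Hence
\[
\sum_{|\mathbf{k}|=j}L_{\mathbf{k}}(g_1,\ldots,g_n)=-\frac{\Tr_j({\cal T})}{j}.
\]
Setting $z_1=\cdots=z_n=z$ in (\ref{defL}) gives (\ref{exp}).

By (R4), $\Edet$ is homogeneous of degree $N$. So $\Edet({\cal
E}-z{\cal T})$ has degree at most $N$ in $z$, and
$\psi(\lambda)=\lambda^N\Edet({\cal E}-\lambda^{-1}{\cal T})$. Expanding
(\ref{exp}) gives the first expression for $\psi$. The second holds
because $\psi$ is monic and, by (R1), its roots are exactly the
eigenvalues. \ep

\medskip
Two known consequences \cite{hhlq,hhlq2} can be read off.

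\begin{Corollary}
In the setting of Theorem \ref{main},
\[
\Edet({\cal T})=\prod_i\lambda_i^{m_i}\qquad\mbox{and}\qquad
\Tr_j({\cal T})=\sum_im_i\lambda_i^j\quad\mbox{for all }j\geq1.
\]
\end{Corollary}

\noindent{\bf Proof.} The first equality follows from
$\psi(0)=(-1)^N\Edet({\cal T})$. For the second, compare the logarithm of
$\Edet({\cal E}-z{\cal T})=\prod_i(1-\lambda_iz)^{m_i}$ with (\ref{exp}).
\ep

\section{Block Tensors}

By (\ref{exp}), the product formula of \cite[Section 5]{hhlq} comes down
to the additivity of the matrix trace over diagonal blocks.

\begin{Theorem}\label{block}
Let ${\cal T}\in\mathbb{T}(\mathbb{C}^n,m)$ with $m\geq2$, and let $1\leq
s\leq n-1$. Assume that $t_{ii_2\ldots i_m}=0$ whenever $i>s$ and
$\min\{i_2,\ldots,i_m\}\leq s$. Let ${\cal U}$ and ${\cal V}$ be obtained
from ${\cal T}$ by restricting all indices to $\{1,\ldots,s\}$ and to
$\{s+1,\ldots,n\}$, respectively. Then
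\[
\Edet({\cal T})=\left[\Edet({\cal U})\right]^{(m-1)^{n-s}}
\left[\Edet({\cal V})\right]^{(m-1)^s}.
\]
\end{Theorem}

\noindent{\bf Proof.} By the assumption, no operator in (\ref{trace})
differentiates with respect to an entry $a_{il}$ with $i>s\geq l$. We may
therefore set these entries to zero beforehand. Then $A$ is block
triangular, with diagonal blocks $A_1$ and $A_2$, and
$\Tr(A^w)=\Tr(A_1^w)+\Tr(A_2^w)$.

On polynomials in $A_1$, the operator $\hat g_i$ acts as zero for $i>s$,
and as the corresponding operator of ${\cal U}$ for $i\leq s$. On
polynomials in $A_2$, it acts as zero for $i\leq s$, and as the
corresponding operator of ${\cal V}$ for $i>s$. Comparing the powers of
$m-1$ in front of (\ref{trace}), we get
\[
\Tr_j({\cal T})=(m-1)^{n-s}\Tr_j({\cal U})+(m-1)^s\Tr_j({\cal V}).
\]
By (\ref{exp}), this yields the identity of polynomials in $z$
\[
\Edet({\cal E}-z{\cal T})
=\left[\Edet({\cal E}-z{\cal U})\right]^{(m-1)^{n-s}}
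\left[\Edet({\cal E}-z{\cal V})\right]^{(m-1)^s}.
\]
The tensor ${\cal E}-{\cal T}$ also satisfies the assumption. Apply the
identity to it and put $z=1$. \ep

\section{Final Remarks}

We have derived the trace formula, and with it the block formula, from
the corresponding facts about matrices. Two features of the argument may
be useful elsewhere.
\begin{itemize}
\item Section 3 uses only that $\Res$ is a polynomial in the coefficients
and satisfies Proposition \ref{basic}, which implies (R2). So
(\ref{key}) holds for any family of polynomials, one for each choice of
positive degrees, that is multiplicative in every argument and equals the
determinant on linear forms. Exponentiating (\ref{defL}) and putting all
$z_i=1$ shows that the resultant is the only such family over
$\mathbb{C}$.
\item Characteristic zero is needed for the logarithm, for the factorials
and for the spanning property of powers of linear forms. We make no claim
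in positive characteristic.
\end{itemize}

\end{document}
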